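# The resolution limit of modularity in latent class analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent class model divides $N$ subjects into $K$ classes according to their responses to $J$ items. Qing (2023) proposed to compare partitions, and to choose $K$, by the Newman–Girvan modularity of $RR'$, where $R$ is the response matrix. We determine the limits of this criterion for random item parameters and nearly equal class sizes. The true partition maximizes modularity above the sharp threshold $J=4K^2\log K$, and Qing's two main estimators of $K$ are then consistent. Below the threshold it is not a maximizer, however many subjects are observed. As $J$ decreases, the selected number of classes drops to $K/2,K/3,\ldots$ at explicit critical values. When $K\ll J\ll K^2\log K$, the best balanced partition has $(1+o(1))J/(K\log(J/K))$ classes. In this range, the more classes there are, the fewer the criterion finds.

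## 1. Introduction

Surveys and psychological tests record ordered responses of many subjects to a list of items. The latent class model (LCM) [1] explains such data by hidden classes, each with its own expected responses. The number of classes is rarely known, so partitions of different sizes must be compared.

Qing [2] introduced two regularized spectral algorithms for this model, together with a rule for making the comparison. The rule treats $RR'$ as a weighted network and prefers the partition with the largest Newman–Girvan modularity [3]. It performs well in simulations with $2\le K\le8$, but its consistency is left open. The rule has been extended to multi-layer data [4], and community detection on networks of subjects is also studied in [5]. Later estimators of $K$ with guarantees [6, 7] use other statistics.

For networks, three facts about modularity are relevant. With a fixed number of communities, it is consistent under a sign condition on the population modularity matrix [8, 9]. It can merge modules that are small relative to the whole network [10]. It also rewards random fluctuations, as a spin glass does [11, 12]. These results do not say how many items the rule of [2] needs, or what it selects when there are too few. This article makes three contributions.

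- We locate the threshold for the criterion at $J=4K^2\log K$, and prove that the two main estimators in [2] are consistent above it. The constant comes from combining the sign condition of [8, 9] with Jiang's law for the largest sample correlation [13].
- Our main result describes what happens below the threshold. We find the largest possible gain over the true partition, the group sizes of every nearly optimal partition, and the selected number of classes, all with sharp constants.
- For the proof, we determine the optimal weight of a partition of a Gaussian-weighted complete graph into many equal blocks, uniformly in the block size.

Section 2 describes the model and Section 3 the methods. Section 4 states the results and Section 5 concludes. The proofs are in Appendices A and B.

## 2. The latent class model (LCM)

Write $[a]=\{1,\ldots,a\}$. Let $\mathcal C=\{\mathcal C_1,\ldots,\mathcal C_K\}$ be a partition of $[N]$, with labels $\ell(i)$, class sizes $N_k$ and classification matrix $Z\in\{0,1\}^{N\times K}$. Given the item parameter matrix $\Theta\in[0,M]^{J\times K}$, the responses are independent and
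$$R(i,j)\sim\mathrm{Binomial}\big(M,\ \Theta(j,\ell(i))/M\big).$$
Put $n=N/K$ and $w_k=N_k/n$. Limits are taken as $J\to\infty$, and "whp" means with probability tending to one. The following two assumptions hold throughout.

**Assumption 1.** The integer $M\ge1$ is fixed. The entries of $\Theta$ are independent, with a fixed common law on $[0,M]$ of mean $\mu$ and variance $\sigma^2>0$.

**Assumption 2.** $2\le K=o(J)$, $J=O(N)$, and $\max_k|w_k-1|\to0$.

The simulations in [2] use uniform item parameters, rescaled by a factor tending to one that we omit. They assign labels uniformly at random. Our results apply conditionally on such labels when $N/(K\log K)\to\infty$.

## 3. Methods

### 3.1. Algorithms

Let $D$ be the diagonal matrix of row sums of $R$, and let $L_\tau=(D+\tau I)^{-1/2}R$ with $\tau\ge0$. Given $k$, the algorithm LCA-RSC of [2] applies K-means with $k$ centers to the rows of the matrix of top $k$ left singular vectors of $L_\tau$. LCA-RSCn first scales these rows to unit length. We take K-means to return a global minimizer of its objective.

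### 3.2. Quantifying the quality of a partition

Let $A=RR'$, $d_i=\sum_{i'}A(i,i')$ and $2\omega=\sum_id_i$. The modularity of a partition $\Pi$ of the subjects is
$$Q(\Pi)=\frac1{2\omega}\sum_{T\in\Pi}\ \sum_{i,i'\in T}\Big(A(i,i')-\frac{d_id_{i'}}{2\omega}\Big).$$
We call the members of $\Pi$ *groups*, to distinguish them from the true classes. If an algorithm $\mathcal M$ returns a partition $\Pi_{\mathcal M}(k)$ into $k$ nonempty groups, the estimator of [2] is
$$\hat K_{\mathcal M}=\arg\max_{k\le\min(N,J)}Q(\Pi_{\mathcal M}(k)).$$

Algorithms are themselves ranked by modularity in [2], so it is natural to study the best one. For fixed $\beta\in[0,1)$, let $\mathcal M_\beta$ maximize $Q$ among partitions into $k$ nonempty groups of size at least $\beta N/k$. Infeasible values of $k$ are skipped and ties are broken arbitrarily. Write $\hat K_\beta$ for the resulting estimator. Taking $\beta=0$ imposes no balance constraint.

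Modularity has a geometric form, an instance of Newman's vector partitioning [14].

**Lemma 1.** Suppose $R\ne0$, and let $P$ be the orthogonal projection onto the orthogonal complement of $R'\mathbf 1$. Then
$$Q(\Pi)=\|R'\mathbf 1\|^{-2}\sum_{T\in\Pi}\|PR'\mathbf 1_T\|^2 .$$

## 4. Main results

We begin with the threshold.

**Theorem 1.** Fix $\varepsilon>0$.

1. If $J\ge(4+\varepsilon)K^2\log K$ and $\log N=O(\sqrt J)$, then whp $\mathcal C$ is the unique maximizer of $Q$ over all partitions.
2. If $J\le(4-\varepsilon)K^2\log K$, then whp merging some two classes of $\mathcal C$ strictly increases $Q$. If also $K^2\log K=O(J)$ and $\log N=O(\sqrt J)$, then $\hat K_0<K$ whp.

**Corollary 1.** Under the conditions of Theorem 1(1), for any choice of $\tau\ge0$, both LCA-RSC and LCA-RSCn give $\hat K_{\mathcal M}=K$ whp.

Below the threshold, any search that checks pairwise mergers will discard the true partition. To describe what the criterion prefers, set
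$$\lambda=\log\frac JK,\qquad \kappa=\frac{K^2\lambda}{J},\qquad f(s)=(s-1)\Big(2\sqrt{\frac\kappa s}-1\Big).$$
Let $m$ maximize $f$ over the positive integers. Define $c_0=\infty$ and
$$c_s=4\Big(\frac{s}{\sqrt{s+1}}-\frac{s-1}{\sqrt s}\Big)^2,\qquad s\ge1 .$$
This sequence decreases strictly to zero, with $c_1=2$, $c_2\approx0.801$ and $c_3\approx0.477$.

**Theorem 2.** Suppose that $J/(K^2\log K)\to c_*\in[0,\infty)\setminus\{c_1,c_2,\ldots\}$.

1. The largest gain over the true partition is
$$\max_\Pi Q(\Pi)-Q(\mathcal C)=\frac{\sigma^2}{\mu^2K^2}\big(f(m)+o_P(\kappa)\big).$$
For $c_*=0$, this equals $(1+o_P(1))\,\sigma^2\lambda/(\mu^2J)$.
2. For every $\delta\in(0,1)$ there is $\alpha>0$ such that the following holds whp. In every partition with $Q(\Pi)\ge\max Q-\alpha\lambda/J$, at least $(1-\delta)N$ subjects lie in groups whose sizes are between $(1-\delta)mn$ and $(1+\delta)mn$.

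**Corollary 2.** Fix $\beta\in(0,1)$.

1. If $J/(K^2\log K)\to c_*\in(c_s,c_{s-1})$, then $\hat K_\beta=(1+o_P(1))K/s$. This also holds for $\beta=0$ when $\log N=O(\sqrt J)$.
2. If $J=o(K^2\log K)$, then
$$\hat K_\beta=(1+o_P(1))\,\frac{J}{K\log(J/K)} .$$

Thus for $2<c_*<4$ only a vanishing fraction of the classes is lost, while just below $c_*=2$ half of them are lost. For $K\sim J^a$ with $1/2<a<1$, the estimate is asymptotic to $J^{1-a}/((1-a)\log J)$. These formulas do not involve $N$, $M$ or the law of the item parameters. Theorem 2 places no upper bound on $N$.

**Remark 1.** The data still determine the classes in these regimes. Suppose $K\to\infty$ and $\log N=o(J)$. Multiply $d_id_{i'}/(2\omega)$ by a fixed resolution parameter [11] in $(1,1+\sigma^2/\mu^2)$. By Lemma 3 below, the off-diagonal summands of $Q$ are then positive within classes and negative between classes whp. So $\mathcal C$ becomes the unique maximizer.

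The mechanism behind the theorems is as follows. In suitable units, the null term makes two classes repel each other by $J/K$, while their random item parameters add an interaction of size $\sqrt J$. A well-chosen union of $s$ classes gains $Jf(s)/K$ per class. The difficulty is to realize this gain for almost all classes at once. The next lemma does so.

**Lemma 2.** Let $g_{kl}$, $1\le k<l\le qm$, be independent standard normal variables. For $|S|=m$, put $G(S)=\binom m2^{-1/2}\sum_{k<l\in S}g_{kl}$. As $q\to\infty$, uniformly in $m\ge2$,
$$\mathbb E\max_\pi\sum_{S\in\pi}G(S)=(1+o(1))\,q\sqrt{2(m-1)\log q},$$
where $\pi$ ranges over partitions of $[qm]$ into blocks of size $m$.

For fixed $q$ and $m\to\infty$, this maximum is the ground state of the balanced Potts spin glass, whose free energy has a variational formula [15, 16]. We need growing $q$ and arbitrary $m$. Our proof borrows Frieze's combination of second moments with concentration [17] and Bollobás's repeated extraction of blocks [18].

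## 5. Conclusion

For random item parameters, the modularity criterion of [2] identifies the true partition up to $K\sim\sqrt{J/(2\log J)}$ and no further. Beyond this point it prefers unions of classes, and we have determined their sizes.

The negative results concern the criterion. A restricted search, including a spectral one, might still return $K$ by missing the better partitions. For $\beta=0$ and $J=o(K^2\log K)$, Theorem 2 describes the groups containing all but $o(N)$ subjects, but we have not counted the remaining groups. The critical values $c_*=c_s$ and the sparse case $\mu\to0$ are also not treated.

## Appendix A. Proofs under LCM

Constants $C,c>0$ may change from line to line. Error terms are uniform over the indices and partitions in each statement. We write $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms, and use the following standard facts.

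**(F1)** [19, Chapter 2] A sum of $a$ independent centered variables with $\psi_1$ (or $\psi_2$) norms at most $b$ has corresponding norm at most $Cb\sqrt a$.

**(F2)** [19, Theorems 4.4.5 and 4.6.1] Let an $a\times b$ matrix $X$ have independent centered entries bounded by a constant. Then $\|X\|\le C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. If the entries have variance one and $\sqrt b+t\le\sqrt a$, then $\|X'X-aI\|\le C\sqrt a(\sqrt b+t)$ with the same probability.

**(F3)** [20, Theorem 5.6] A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$. The same bound holds for the lower tail.

**(F4)** (Gaussian hypercontractivity [21, Chapter 11]) If two jointly normal standard variables have correlation $\varrho\ge0$ and each exceeds $t$ with probability $p$, then both do so with probability at most $p^{2/(1+\varrho)}$.

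Put $W=R-Z\Theta'$. Applying (F2) conditionally on $\Theta$ gives $\|W\|\le C\sqrt N$ whp.

### A.1. Proof of Lemma 1

We have $2\omega=\|R'\mathbf 1\|^2$, $\sum_{i,i'\in T}A(i,i')=\|R'\mathbf 1_T\|^2$ and $\sum_{i\in T}d_i=\langle R'\mathbf 1_T,R'\mathbf 1\rangle$. The claim follows from Pythagoras' theorem. ∎

### A.2. From subjects to classes

**Lemma 3.** If $\eta=\sqrt{\log N/J}\to0$, then whp, for all $i\ne i'$,
$$\frac{A(i,i')}J=\mu^2+\sigma^2\mathbb 1\{\ell(i)=\ell(i')\}+O(\eta),\qquad \frac{d_id_{i'}}{2\omega J}=\mu^2+(1+o(1))\frac{\sigma^2}K+O(\eta).$$

*Proof.* The entry $A(i,i')$ is a sum of $J$ independent bounded terms with the stated mean. Hoeffding's inequality and a union bound give the first formula. Since $A(i,i)\le M^2J$ and $1/N=O(\eta)$, summing gives $d_i/(NJ)=\mu^2+(1+o(1))\sigma^2/K+O(\eta)$. The same expression holds for $2\omega/(N^2J)$, which gives the second formula. ∎

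For the rest of A.2 and in A.3, assume $K\to\infty$. Define vectors in $\mathbb R^J$ by
$$y_k=\frac{R'\mathbf 1_{\mathcal C_k}-N_k\mu\mathbf 1}{n\sigma},\qquad \bar y=\frac1K\sum_ky_k,\qquad \bar r=\frac{R'\mathbf 1}{N\sigma}=\frac\mu\sigma\mathbf 1+\bar y .$$
The matrix $Y=[y_1,\ldots,y_K]$ has independent, centered, bounded entries. Those in column $k$ have variance $v_k=w_k^2+O(1/n)=1+o(1)$. By (F2), whp
$$\|Y'Y-J\,\mathrm{diag}(v_1,\ldots,v_K)\|\le C\sqrt{JK}.\tag{1}$$
Since $P\bar r=0$, we have
$$z_k:=\frac{PR'\mathbf 1_{\mathcal C_k}}{n\sigma}=P(y_k-w_k\bar y).$$
We work with the rescaled modularity
$$\Phi(\Pi)=K^2\|\bar r\|^2Q(\Pi)=(n\sigma)^{-2}\sum_{T\in\Pi}\|PR'\mathbf 1_T\|^2 .$$

A partition $\pi$ of $[K]$ into *blocks* is identified with the partition of subjects obtained by uniting the classes in each block. Let $s_k$ be the size of the block containing $k$. With sums over ordered pairs, define
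$$H(\pi)=\Phi(\pi)-\Phi(\mathcal C)=\sum_{S\in\pi}\sum_{k\ne l\in S}\langle z_k,z_l\rangle,\qquad X(S)=\sum_{k\ne l\in S}\langle y_k,y_l\rangle .$$

**Lemma 4.** We have $\|\bar r\|^2=(1+o_P(1))J\mu^2/\sigma^2$. For all $k,l$ and all $\pi$,
$$\langle z_k,z_l\rangle=\langle y_k,y_l\rangle-(1+o_P(1))\frac JK+O_P\Big(\sqrt{\tfrac{J\log K}{K}}+\log K\Big),\tag{2}$$
$$H(\pi)=\sum_{S\in\pi}\Big(X(S)-\frac JK|S|(|S|-1)\Big)+o_P(1)\,\frac JK\sum_k(\kappa+s_k).\tag{3}$$

*Proof.* The coordinates of $\bar y$ are independent and centered, with variance $(1+o(1))/K$ and $\psi_2$ norm at most $C/\sqrt K$. Chebyshev's inequality gives $\|\bar y\|^2=(1+o_P(1))J/K$, and the claim about $\bar r$ follows. Put
$$e_k=\langle y_k,\bar y\rangle-\frac{Jv_k}K,\qquad \chi_k=\frac{|\langle y_k-w_k\bar y,\mathbf 1\rangle|+|e_k|}{\sqrt J}.$$
Since $y_k$ has bounded coordinates, (F1) gives $\|e_k\|_{\psi_2}\le C\sqrt{J/K}$ and $\|\chi_k\|_{\psi_2}\le C$.

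Now $\langle z_k,z_l\rangle=\langle y_k-w_k\bar y,y_l-w_l\bar y\rangle-t_kt_l$, where $t_k=\langle y_k-w_k\bar y,\bar r\rangle/\|\bar r\|$. Whp $t_k^2\le C(\chi_k^2+J/K^2)$ for all $k$. Expanding the inner product gives
$$\Big|\langle z_k,z_l\rangle-\langle y_k,y_l\rangle+\frac JK\Big|\le o_P(J/K)+C(|e_k|+|e_l|+\chi_k^2+\chi_l^2).$$
A union bound yields (2).

For (3), sum this inequality within blocks. Since $s_k\le K$,
$$s_k(|e_k|+\chi_k^2)\le\lambda^{-1/2}\frac JKs_k+\lambda^{1/2}\frac{K^2}Je_k^2+K\chi_k^2 .$$
We have $\mathbb E\sum e_k^2\le CJ$ and $\mathbb E\sum\chi_k^2\le CK$. The last two terms therefore sum to $O_P(\lambda^{1/2}K^2)$. This is $o_P(J\kappa)$, because $J\kappa=K^2\lambda$ and $\lambda\to\infty$. ∎

For a partition $\Pi$ of the subjects, let
$$p_{kT}=\frac{|T\cap\mathcal C_k|}{N_k},\qquad \nu=\sum_k\Big(1-\sum_Tp_{kT}^2\Big).$$
We *round* $\Pi$ by sending each whole class $k$, independently, to group $T$ with probability $p_{kT}$. This produces a random partition $\pi$ of $[K]$, and $\mathbb E_\pi$ denotes expectation over the rounding. The expected number of subjects who change group is at most $2n\nu$.

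**Lemma 5.** Whp, every $\Pi$ satisfies
$$\Phi(\Pi)\le\mathbb E_\pi\Phi(\pi)-\frac{J\nu}2+CK^2 .$$

*Proof.* Write $\mathbf 1_T=\sum_kp_{kT}\mathbf 1_{\mathcal C_k}+u_T$. Then $Z'u_T=0$ and $\sum_T\|u_T\|^2\le2n\nu$. Hence
$$\frac{PR'\mathbf 1_T}{n\sigma}=a_T+b_T,\qquad a_T=\sum_kp_{kT}z_k,\qquad b_T=\frac{PW'u_T}{n\sigma}.$$
The bound on $\|W\|$ gives $\sum_T\|b_T\|^2\le CK\nu$. The matrix with columns $z_k$ is $PY(I-\mathbf 1w'/K)$, which has norm at most $C\sqrt J$ by (1). Thus $\sum_T\|a_T\|^2\le CJK$, and Cauchy–Schwarz gives
$$\Phi(\Pi)\le\sum_T\|a_T\|^2+CK\sqrt{J\nu}+CK\nu .$$
Independence of the rounding gives
$$\mathbb E_\pi\Phi(\pi)=\sum_T\|a_T\|^2+\sum_k\|z_k\|^2\Big(1-\sum_Tp_{kT}^2\Big).$$
By (1) and (2), $\|z_k\|^2=(1+o_P(1))J$. The claim follows from $K=o(J)$ and $CK\sqrt{J\nu}\le J\nu/4+C^2K^2$. ∎

**Lemma 6.** If $K^2\log K=O(J)$ and $\log N=O(\sqrt J)$, then whp no maximizer of $Q$ splits a class.

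*Proof.* Let $\Pi$ be a maximizer. Lemma 5 gives $\nu\le CK^2/J=o(1)$ and $\mathbb E_\pi[\Phi(\Pi)-\Phi(\pi)]\le CK^2$, where the integrand is nonnegative.

Let $\pi_0$ send each class to the group containing most of it. Since $\max_Tp_{kT}\ge\sum_Tp_{kT}^2$, this outcome has probability at least $1-\nu$ and moves $o(n)$ subjects. Therefore $\Phi(\pi_0)\ge\Phi(\Pi)-CK^2$.

Breaking a block $S\in\pi_0$ of size $s$ into single classes cannot raise $\Phi$ above $\Phi(\Pi)$. The last error in (2) is $o_P(J/K)$ here, so (1) and (2) imply
$$-CK^2\le\sum_{k\ne l\in S}\langle z_k,z_l\rangle\le Cs\sqrt{JK}-\frac J{2K}s(s-1).$$
It follows that $s\le C(1+\sqrt{K^3/J})=O(\sqrt K)$. Every group of $\Pi$ thus has $O(n\sqrt K)$ subjects.

Suppose some subject is outside the majority group of its class. By Lemma 3, moving it to that group increases $2\omega Q$ by at least
$$2Jn\Big(\sigma^2-o(1)-C\sqrt K\,(1/K+\eta)\Big).$$
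This is positive because $K\eta^2=O(K/\sqrt J)\to0$, a contradiction. ∎

### A.3. Optimal unions of classes

The next lemma uses Lindeberg replacement with a smoothed maximum, as in [22].

**Lemma 7.** Let $\xi_1,\ldots,\xi_J$ be independent centered random vectors with at most $e^h$ coordinates, each of $\psi_1$ norm at most $b$. Let $\Gamma$ be a centered Gaussian vector with the covariance of $\sum_j\xi_j$. If $0<h\le cJ$, then
$$\Big|\mathbb E\max_a\sum_j\xi_j(a)-\mathbb E\max_a\Gamma(a)\Big|\le Cb\sqrt{Jh}\,(h/J)^{1/6}.$$

*Proof.* The function $\Psi(x)=\theta^{-1}\log\sum_ae^{\theta x(a)}$ is within $h/\theta$ of the maximum. Replace the $\xi_j$ one at a time by independent Gaussian vectors with the same first two moments. Their coordinates have $\psi_1$ norm at most $Cb$.

In one replacement, condition on the sum $x$ of the other vectors, and let $\xi$ be either of the exchanged vectors. Let $\langle\cdot\rangle_t$ denote the average over $a$ with weights proportional to $e^{\theta(x(a)+t\xi(a))}$. The expected first and second derivatives of $\Psi(x+t\xi)$ at $t=0$ agree for the two choices of $\xi$. For $0\le t\le1$, Jensen's inequality gives
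$$\Big|\frac{d^3}{dt^3}\Psi(x+t\xi)\Big|\le8\theta^2\langle|\xi|^3\rangle_t\le8\theta^2\langle|\xi|^3e^{\theta|\xi|}\rangle_0\,\langle e^{\theta|\xi|}\rangle_0 .$$
The weights in $\langle\cdot\rangle_0$ do not depend on $\xi$. By Cauchy–Schwarz, the right side has expectation at most $C\theta^2b^3$ when $\theta b$ is small enough. The total error is at most $CJ\theta^2b^3+2h/\theta$. Take $\theta=(h/J)^{1/3}/b$. ∎

We need two more observations. First, for $|S|=s\ge2$, the variable $X(S)$ is a sum of $J$ independent copies of $(\sum_{k\in S}y_k(1))^2-\sum_{k\in S}y_k(1)^2$. Each copy is centered, with variance $(2+o(1))s(s-1)$ and $\psi_1$ norm at most $Cs$. Taylor expansion gives
$$\log\mathbb Ee^{\theta X(S)}\le(1+o(1))J\theta^2s(s-1)\qquad\text{when }\theta s\to0.\tag{4}$$
We will combine this with $x_+\le e^{\theta x}/\theta$.

Second, for $a>0$ the identity $\mathbb E|V-a|=2\mathbb E(V-a)_+-\mathbb E(V-a)$ gives the following principle.

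$(*)$ If $\mathbb EV\ge(1-o(1))a$ and $\mathbb E(V-(1+\varepsilon)a)_+=o(a)$ for every fixed $\varepsilon>0$, then $V=(1+o_P(1))a$.

**Lemma 8.** We have
$$\max_{k\ne l}\langle z_k,z_l\rangle=(2+o_P(1))\sqrt{J\log K}-(1+o_P(1))\frac JK .$$

*Proof.* Let $V=\max_{|S|=2}X(S)$ and $a=4\sqrt{J\log K}$. Using (4) with $\theta=\sqrt{\log K/J}$ and summing over pairs gives
$$\mathbb E(V-(1+\varepsilon)a)_+\le\theta^{-1}K^{-4\varepsilon+o(1)}=o(a).$$
The $\binom K2$ variables $X(S)$ are uncorrelated, with variance $(4+o(1))J$. Their Gaussian counterparts are independent, so Lemma 7 gives $\mathbb EV=(1+o(1))a$. Apply $(*)$ and (2), noting that $X(\{k,l\})=2\langle y_k,y_l\rangle$. ∎

Now assume the hypothesis of Theorem 2. If $c_*>0$, then $\lambda\sim\log K$ and $\kappa\to1/c_*$. If $c_*=0$, then $\kappa\to\infty$, since $\kappa=K\lambda e^{-\lambda}$ decreases in $J$ for $\lambda>1$. Direct calculation gives
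$$f(s+1)-f(s)=\sqrt{\kappa c_s}-1,\qquad f(s)=\kappa+1-(\sqrt s-\sqrt\kappa)^2-2\sqrt{\kappa/s}.$$
For $c_*>0$, the first identity shows that $m$ is eventually the integer with $c_m<c_*<c_{m-1}$, and that it is the unique maximizer of the limiting function. For $c_*=0$, the second shows that $m\sim\kappa$ and $f(m)=\kappa+O(1)$.

In both cases $m\asymp\kappa$. The same identities show that for each $\delta>0$ there is $\gamma_\delta>0$ such that, eventually,
$$f(m)-f(s)\ge\gamma_\delta(\kappa+s)\qquad\text{for all integers }s\ge1\text{ with }|s-m|>\delta m/2.\tag{5}$$

**Lemma 9.** Under the hypothesis of Theorem 2, uniformly in $\pi$,
$$H(\pi)\le\frac JK\sum_k\big(f(s_k)+o_P(1)(\kappa+s_k)\big).\tag{6}$$
Moreover, some partition $\pi^*$ into $\lfloor K/m\rfloor$ blocks, each of size at least $m$, satisfies $H(\pi^*)=Jf(m)+o_P(J\kappa)$.

*Proof. Upper bound.* Fix $\varepsilon>0$ and put
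$$\phi(s)=2(s-1)\sqrt{sJ\lambda},\qquad x_s=(1+\varepsilon)\phi(s)+\varepsilon sK\lambda,\qquad \mathcal E=\sum_{|S|\ge2}(X(S)-x_{|S|})_+ .$$
Apply (4) with $\theta=\sqrt{\lambda/(sJ)}$. This is allowed for all $s\le K$, since $(\theta s)^2\le\lambda e^{-\lambda}\to0$. For large $J$,
$$\mathbb E(X(S)-x_s)_+\le\sqrt{sJ/\lambda}\,\exp\big(-(1+\varepsilon)(s-1)\lambda-\varepsilon\lambda\sqrt{s\kappa}\big).$$
Using $eK\le\kappa e^\lambda$ and $\log x\le\sqrt x$, we also have
$$\binom Ks\le\frac Ks\Big(\frac{eK}{s-1}\Big)^{s-1}\le\frac Ks\exp\big((s-1)\lambda+\sqrt{s\kappa}\big).$$
Since $\kappa$ is bounded away from zero,
$$\mathbb E\mathcal E\le\frac{K^2}{\sqrt\kappa}\sum_{s\ge2}e^{-\varepsilon(s-1)\lambda}=o(J\kappa).$$
Every family of disjoint blocks satisfies
$$\sum_SX(S)\le(1+\varepsilon)\sum_S\phi(|S|)+\varepsilon J\kappa+\mathcal E.\tag{7}$$
Finally, $\phi(s)-\frac JKs(s-1)=\frac JKsf(s)$ and $\phi(s)\le\frac JKs(\kappa+s)$. As $\varepsilon$ is arbitrary, (3) and (7) prove (6).

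*Lower bound.* If $m=1$, take $\pi^*=\mathcal C$. Otherwise let $q=\lfloor K/m\rfloor-1$. Since $K/m\asymp e^\lambda/\lambda$, we have $q\sim K/m$, $\log q\sim\lambda$ and $q\phi(m)\asymp J\kappa$.

Let $V$ be the maximum of $\sum_{S\in\pi}X(S)$ over partitions of $[qm]$ into blocks of size $m$. The Gaussian process with the same covariance is
$$\Gamma(\pi)=2\sqrt J\sum_{S\in\pi}\sum_{k<l\in S}\sqrt{v_kv_l}\,g_{kl}.$$
Replacing every $v_k$ by $\min_kv_k$ removes an independent centered Gaussian summand. By Jensen's inequality, this cannot increase the expected maximum. Lemma 2 therefore gives $\mathbb E\max\Gamma\ge(1-o(1))q\phi(m)$.

Apply Lemma 7 with one vector for each item. By (F1) we may take $b=Cm\sqrt q$, and we take $h=qm\log q=o(J)$. Since $b\sqrt{Jh}=O(q\phi(m))$, we get $\mathbb EV\ge(1-o(1))q\phi(m)$. Then (7) and $(*)$ give $V=q\phi(m)+o_P(J\kappa)$.

Form $\pi^*$ by adding the block $S_0=[K]\setminus[qm]$ to a partition attaining $V$. This block is deterministic, and $m\le|S_0|<2m$. Its contribution to the sum in (3) is $O_P(m\sqrt J+Jm^2/K)=o_P(J\kappa)$. Thus (3) gives $H(\pi^*)=Jf(m)+o_P(J\kappa)$. ∎

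### A.4. Proof of Theorem 1

For part 1, by passing to subsequences we may assume that $K$ is bounded or tends to infinity. If $K$ is bounded, Lemma 3 shows that the off-diagonal summands of $Q$ are positive within classes and negative between classes. Thus $\mathcal C$ is the unique maximizer.

If $K\to\infty$, Lemma 6 shows that every maximizer is obtained by uniting classes. Lemma 8 gives $\langle z_k,z_l\rangle<0$ for all $k\ne l$, so $H(\pi)<0$ whenever some block has two or more classes.

In part 2, necessarily $K\to\infty$. Lemma 8 gives a pair with $\langle z_k,z_l\rangle>0$, and merging it increases $Q$. Under the additional conditions, Lemma 6 shows that every maximizer is a strict coarsening of $\mathcal C$. ∎

### A.5. Proof of Corollary 1

By Theorem 1, it suffices to show that both algorithms return $\mathcal C$ when $k=K$. All bounds below hold whp.

Hoeffding's inequality gives $D(i,i)=J\mu(1+O(\eta))$. Hence $L_\tau$ is a scalar multiple of $\Delta R$, where $\Delta$ is diagonal with entries $1+O(\eta)$. Let $\hat U\hat\Sigma\hat V'$ be the top $K$ singular value decomposition of $\Delta R$.

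For $\Theta_0=\Theta-\mu\mathbf 1\mathbf 1'$, we have $\Theta'\Theta\succeq\Theta_0'(I-\mathbf 1\mathbf 1'/J)\Theta_0$ and $\|\Theta_0'\mathbf 1\|^2/J=O_P(K)$. So (F2) gives $\Theta'\Theta\succeq cJI$. Weyl's inequality then gives $\|\hat\Sigma^{-1}\|\le C/\sqrt{nJ}$.

Let the columns of $V$ be an orthonormal basis of the column space of $\Theta$. From $\hat V=(\Theta Z'+W')\Delta\hat U\hat\Sigma^{-1}$, we get $\|(I-VV')\hat V\|\le C\sqrt{K/J}$. Conditionally on $\Theta$, Hoeffding's inequality over a $1/2$-net of the unit sphere gives $\max_i\|W(i,:)V\|\le C\sqrt{K+\log N}$. Since $\|W(i,:)\|\le M\sqrt J$, the same bound holds with $\hat V$ in place of $V$.

Put $\Xi=\sqrt n\,\Theta'\hat V\hat\Sigma^{-1}$. Then
$$\hat U=n^{-1/2}\Delta Z\Xi+\Delta W\hat V\hat\Sigma^{-1}.$$
The last term has norm $o(1)$, so all singular values of $\Xi$ are $1+o(1)$. Its $K$ rows therefore have lengths $1+o(1)$ and mutual distances $\sqrt2+o(1)$. Row $i$ of $\sqrt n\,\hat U$ is within $r=C\sqrt{(K+\log N)/J}$ of row $\ell(i)$ of $\Xi$. This remains true after both rows are normalized.

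As $K=o(\sqrt J)$ and $\log N=O(\sqrt J)$, the optimal K-means cost is at most $Nr^2=o(n)$. Each of the $K$ reference points must then have a center within distance $1/10$, since otherwise its class alone would cost at least $cn$. This accounts for all $K$ centers, and assignment to the nearest center gives $\mathcal C$. ∎

### A.6. Proof of Theorem 2

Fix $\delta\in(0,1)$. Call a block *regular* if its size is within $\delta m/2$ of $m$, and let $b(\pi)$ be the number of classes outside regular blocks. Combine Lemma 5, (5) and (6), and use $K^2=o(J\kappa)$. Whp, every $\Pi$ satisfies
$$\Phi(\Pi)-\Phi(\mathcal C)\le Jf(m)+o_P(J\kappa)-\frac{\gamma_\delta J\kappa}{2K}\,\mathbb E_\pi b(\pi)-\frac{J\nu}2.\tag{8}$$
The partition $\pi^*$ of Lemma 9 attains $Jf(m)+o_P(J\kappa)$. Dividing by $K^2\|\bar r\|^2$ and using Lemma 4 proves part 1.

If $Q(\Pi)\ge\max Q-\alpha\lambda/J$, the left side of (8) is at least $Jf(m)-C\alpha J\kappa$ whp. Since $m\asymp\kappa$,
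$$\frac{\mathbb E_\pi b(\pi)}K+\frac{2\nu}m\le C_\delta\alpha .$$
Choose $\alpha$ with $C_\delta\alpha\le\delta/8$. Some outcome of the rounding then has $b(\pi)\le\delta K/8$ and moves at most $\delta mn/8$ subjects in total.

The groups of $\Pi$ corresponding to its regular blocks have sizes between $(1-\delta)mn$ and $(1+\delta)mn$. At most $2nb(\pi)+\delta mn/8\le\delta N$ subjects lie outside these groups. This proves part 2. ∎

### A.7. Proof of Corollary 2

The partition $\pi^*$ has $(1+o(1))K/m$ groups, each with at least $(1-o(1))mn$ subjects. It is therefore admissible for $\mathcal M_\beta$ when $J$ is large. Its modularity is $\max Q-o_P(\lambda/J)$, so Theorem 2(2) applies to the selected partition for every fixed $\delta$.

Let $r$ be the number of selected groups with sizes between $(1-\delta)mn$ and $(1+\delta)mn$. Then
$$\frac{1-\delta}{1+\delta}\cdot\frac Km\le r\le\frac1{1-\delta}\cdot\frac Km .$$
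If $\beta>0$, the other groups satisfy $(\hat K_\beta-r)\beta N/\hat K_\beta\le\delta N$. For $\delta<\beta$, this gives $r\le\hat K_\beta\le r/(1-\delta/\beta)$. If $\beta=0$ in part 1, Lemma 6 shows that there are at most $2\delta K$ other groups, while $m$ is bounded.

Letting $\delta\to0$ gives $\hat K_\beta=(1+o_P(1))K/m$. In part 1 we have $m=s$ eventually, and in part 2 we have $K/m\sim K/\kappa=J/(K\lambda)$. ∎

## Appendix B. Proof of Lemma 2

Put $t=\sqrt{2(m-1)\log q}$, so that $t^2\ge m\log q$. There are at most $q^{qm}/q!\le e^qq^{q(m-1)}$ partitions, and the weight of each has variance $q$. The standard bound on a Gaussian maximum gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1/4)$. Below, $q$ is large in terms of $\varepsilon$ alone. Call an $m$-set *good* if $G(S)\ge(1-\varepsilon)t$. The probability $p$ of this event is at least $q^{-(1-\varepsilon)(m-1)}$. Fix $T\subset[qm]$ with $|T|\ge\varepsilon qm$, and set
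$$a=\frac m{\varepsilon q},\qquad u=\Big\lceil\frac{\varepsilon^3q}{3000}\Big\rceil,\qquad\gamma=\frac{\varepsilon^2}{60}.$$

**Step 1: good sets with small overlaps.** Let $S,S'$ be independent uniform $m$-subsets of $T$. They share exactly $x$ points with probability at most $\binom mx(\varepsilon q)^{-x}$. In that case $G(S)$ and $G(S')$ have correlation $\varrho=\binom x2/\binom m2$. For $1\le x\le m$,
$$(m-1)\frac{2\varrho}{1+\varrho}\le(x-1)\min\{1,2x/m\}.$$
The bound by $x-1$ follows from $(m-x)(m-x-1)\ge0$, and the other from $\varrho\ge0$. By (F4), both sets are good with probability at most $p^2q^{(x-1)\min\{1-\varepsilon,\,2x/m\}}$. Since $x\binom mx\le m(2em/x)^{x-1}$,
$$x\,\mathbb P(|S\cap S'|=x,\text{ both good})\le ap^2\zeta_x^{\,x-1},\qquad \zeta_x=\frac{2ea}x\,q^{\min\{1-\varepsilon,\,2x/m\}}.$$
If $81a<x\le m/\log q$, then $\zeta_x\le2e^3/81<1/2$. If $x>m/\log q$, then $\zeta_x\le2e\varepsilon^{-1}q^{-\varepsilon}\log q<1/2$. The terms with $x>81a$ thus sum to at most $2ap^2$.

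Averaging only over $S,S'$, define
$$U=\mathbb E_{S,S'}\mathbb 1\{\text{both good}\},\qquad V=\mathbb E_{S,S'}\big[|S\cap S'|\,\mathbb 1\{\text{both good}\}\big].$$
Jensen's inequality gives $\mathbb EU\ge p^2$, and we have shown that $\mathbb EV\le81a\,\mathbb EU+2ap^2$. So $100aU-V$ has mean at least $17ap^2$. It never exceeds $100a$, so it is positive with probability at least $0.17p^2$.

On this event, good subsets of $T$ exist, and two independent uniform good subsets share fewer than $100a$ points on average. Sampling $u$ of them shows that there are good sets $S_1,\ldots,S_u\subset T$ with
$$\sum_{i<j}|S_i\cap S_j|\le50u(u-1)a\le\gamma um.\tag{9}$$

**Step 2: making them disjoint.** Keep each point only in the first $S_i$ containing it, and refill the sets with unused points of $T$. This is possible because $um\le|T|$. We obtain disjoint $m$-sets $S_i'$ with
$$\sum_i|S_i\setminus S_i'|\le\gamma um.\tag{10}$$

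Consider any deterministic pair of tuples satisfying (9) and (10), with the $S_i'$ disjoint. Let $n_e$ and $n_e'$ count the sets in each tuple that contain the edge $e$. Then
$$\sum_en_e^2\le(1+2\gamma)u\binom m2,\qquad\sum_e(n_e')^2=u\binom m2,\qquad\sum_en_en_e'\ge(1-2\gamma)u\binom m2 .$$
Hence $\sum_i(G(S_i)-G(S_i'))$ has variance at most $6\gamma u=\varepsilon^2u/10$. It exceeds $\varepsilon ut$ with probability at most $e^{-5ut^2}\le q^{-5um}$. There are at most $(eq)^{2um}\le q^{4um}$ such pairs of tuples.

Let $G_T^*$ be the largest total weight of $u$ disjoint $m$-subsets of $T$. Step 1 and a union bound give
$$\mathbb P\big(G_T^*\ge(1-2\varepsilon)ut\big)\ge0.17p^2-q^{-um}\ge q^{-3m}.$$

**Step 3: concentration and extraction.** The function $G_T^*$ is $\sqrt u$-Lipschitz in $(g_{kl})$. The upper tail in (F3) forces
$$\mathbb EG_T^*\ge(1-2\varepsilon)ut-\sqrt{6um\log q}\ge(1-3\varepsilon)ut .$$
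The lower tail then gives
$$\mathbb P\big(G_T^*<(1-4\varepsilon)ut\big)\le e^{-\varepsilon^2ut^2/2}\le4^{-qm}.$$
Thus, with probability at least $1-2^{-qm}$, the bound $G_T^*\ge(1-4\varepsilon)ut$ holds for every $T$ with $|T|\ge\varepsilon qm$.

On this event, repeatedly remove an optimal family of $u$ disjoint blocks until fewer than $\varepsilon qm$ points remain. Divide the remainder arbitrarily into $m$-sets. The resulting partition has weight at least
$$(1-\varepsilon)(1-4\varepsilon)qt-\varepsilon q\max_S|G(S)|,$$
and $\mathbb E\max_S|G(S)|\le2t$. Off this event, use a fixed partition, whose weight has absolute mean at most $\sqrt q$. The expected optimum is therefore at least $(1-7\varepsilon-o(1))qt$. Letting $\varepsilon\to0$ completes the proof. ∎
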